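# Identifiability and minimax rates for relative error-based variable selection with general fixed effects

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive lasso; Fixed effects; Minimax rate; Oracle property; Relative error

**Abstract.** The least product relative error criterion identifies a multiplicative regression model by equating the conditional means of the error and its reciprocal. This paper determines when that constraint, or any other equality of two power moments, suffices in the presence of stratum-specific coefficients on an arbitrary nuisance design. Each of $n$ strata has a fixed number $T$ of observations, whose errors are conditionally independent and may be heteroscedastic. Subject to integrability, the common coefficients are identifiable if and only if they are determined by the contrasts with entries in $\{-1,0,1\}$ that remove the nuisance design. Under uniform bounds on the covariates, coefficients and error moments, the minimax risk is found up to constants for every $n$ and every design distribution. The rate is root-$n$ exactly under the same contrast condition, and a convex adaptive Lasso procedure then has the oracle property. With a stratum-specific intercept and one stratum-specific slope in a nondegenerate continuous design, the rate is $n^{-(K-1)/(2K+T-3)}$, where $K=\binom{T}{\lfloor T/2\rfloor}$, except that it is $(n\log n)^{-1/3}$ for $T=3$.

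## 1. Introduction

This paper concerns the semiparametric multiplicative model

$$Y_{it}=\exp\{X_{it}^\top\beta+W_{it}^\top g(U_i)\}\,\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}$$

where $i$ indexes strata of a fixed size $T\ge2$, $X_{it}$ is a $p$-vector of candidate predictors and $W_{it}$ is a $d$-vector of nuisance covariates. The stratum characteristic $U_i$ is unobserved and may depend on the covariates in any way, and the function $g$ is unknown. Suitable choices of $W_{it}$ give subject effects, crossed factors, individual growth curves and varying coefficients. Given the covariates and $U_i$, the errors in a stratum are independent and satisfy

$$E(\varepsilon_{it}^{a}\mid X_i,W_i,U_i)=E(\varepsilon_{it}^{b}\mid X_i,W_i,U_i) \tag{2}$$

for known real numbers $a>b$. The pair $(a,b)=(1,-1)$ corresponds to the least product relative error (LPRE) criterion of Chen et al. (2016). The pair $(-1,-2)$ corresponds to the squared relative error of Park and Stefanski (1998), and $(1,0)$ to the exponential mean model of Santos Silva and Tenreyro (2006). Since (2) allows heteroscedasticity, least squares on $\log Y$ is generally inconsistent.

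Relative error methods are well developed for parametric models and for smooth nonparametric components; see Chen et al. (2010), Zhang and Wang (2013) and Zhang et al. (2020). Hao et al. (2016) combined the LPRE with the adaptive Lasso of Zou (2006) and proved the oracle property. They closed by asking which constraints on the errors and on a nonparametric component give identifiability under minimal conditions. For model (1), this is an incidental parameter problem in the sense of Neyman and Scott (1948).

Sufficient conditions are known in related settings. In the exponential mean model, one-way effects can be eliminated (Chamberlain, 1992; Wooldridge, 1999), and so can two-way effects (Jochmans, 2017). The closest work is Dano et al. (2025), who show that contrasts with entries in $\{-1,0,1\}$ suffice to identify a logit model with general fixed effects. Chamberlain (2010) and Davezies et al. (2023) ask which binary response links permit identification with a scalar effect. General elimination devices are given by Bonhomme (2012) and Chesher et al. (2026). For linear models, Graham and Powell (2012) obtain slower than root-$n$ rates when there are as many random coefficients as periods. To our knowledge, neither a necessary and sufficient condition nor a minimax rate is available for (1) with a general nuisance design.

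The present paper provides both. First, for any design distribution and under an integrability condition, the $\{-1,0,1\}$ contrasts are necessary as well as sufficient for identifiability. Second, under uniform bounds on the covariates, coefficients and error moments, one formula gives the minimax risk up to constants for every design distribution and sample size. The lower bound already holds for error laws arbitrarily close to a log-logistic one. Third, within this bounded class, the root-$n$ rate is attainable exactly under the contrast condition, and an oracle procedure is then available. Fourth, we evaluate the formula for a varying intercept and one varying slope in a nondegenerate continuous design. No fixed stratum size restores the root-$n$ rate there, although three observations suffice in the linear model.

Section 2 states the results, and Section 3 discusses computation. Section 4 applies the results to common designs, and Section 5 concludes. The conditions and proofs are collected in the Appendix.

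## 2. Methodology and main results

The strata are independent copies of $(X,W,U,Y)$, where $X$ and $W$ are matrices with rows $X_t^\top$ and $W_t^\top$. The law of the design $(X,W)$ is given. A *structure* consists of $\beta$, $g$ and a conditional law of $(U,\varepsilon)$ given the design. Vectors carry the Euclidean norm.

Condition (C1) consists of conditional independence and (2), and Condition (C2) is an integrability requirement. Condition (C3) bounds the covariates, the coefficients and the error moments in terms of a constant $M$.

Put $\kappa=a-b$. For $S\subseteq\{1,\dots,T\}$, define

$$X_S=\sum_{t\in S}X_t,\qquad W_S=\sum_{t\in S}W_t,\qquad H_S=\prod_{t\in S}Y_t^{a}\prod_{t\notin S}Y_t^{b}.$$

Under (C1) and (C2),

$$\log E(H_S\mid X,W)=\kappa X_S^\top\beta+F(W_S), \tag{3}$$

where $F$ is an unknown log Laplace transform that depends on the design but not on $S$. Each stratum therefore supplies a partially linear regression on its $2^T$ subset sums. We show that this regression determines both identifiability and the minimax rate.

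The function $F$ cancels from (3) when two subset sums $W_S$ coincide. Accordingly, define

$$\mathcal V(W)=\{v\in\{-1,0,1\}^T: W^\top v=0\},$$

$$\mathcal N=\{\Delta\in\mathbb R^p: v^\top X\Delta=0\text{ for all }v\in\mathcal V(W),\text{ almost surely}\}.$$

We call the elements of $\mathcal V(W)$ *ratio contrasts*, since $\prod_tY_t^{v_t}$ is then a ratio of products of distinct responses that is free of $g$.

**Theorem 1** (*Identifiability*). *Let the design law be arbitrary. There exist two structures satisfying (C1) and (C2), with coefficients $\beta$ and $\beta'$ and the same law of $(X,W,Y)$, if and only if $\beta-\beta'\in\mathcal N$. In particular, $\beta$ is identifiable in this model if and only if $\mathcal N=\{0\}$.*

The effects and errors constructed for Theorem 1 have sizes that depend on the design. Under uniform bounds, nearly equal subset sums are also informative. To measure this information, let $\mathcal F$ be the space of polynomials on $\mathbb R^d$ of degree less than $2^T$ in each variable, and let $\|f\|$ be the largest absolute coefficient of $f$. Define

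$$Q(\Delta)=E\Big[\min_{f\in\mathcal F,\ \|f\|\le1}\ \sum_S\{X_S^\top\Delta-f(W_S)\}^2\Big],$$

$$\mathcal K_n=\{\Delta:\|\Delta\|\le1,\ nQ(\Delta)\le1\},\qquad r_n=\max_{\Delta\in\mathcal K_n}\|\Delta\|. \tag{4}$$

Thus $r_n$ depends only on $n$ and the design law.

Let $\mathcal P$ be the class of structures satisfying (C1) and (C3). Let $P_0\in\mathcal P$ be the following classical random effects structure. It has $\beta=0$, the effect $g(U)$ is uniform on $[-1,1]^d$, and the design, the effect and the errors are mutually independent. The log errors have a common density $q$ as in Condition (C4), for example a suitable logistic density.

**Theorem 2** (*Minimax Rate*). *Let the design satisfy the bound in (C3).*

(a) *Risk: there are constants $0<c<C<\infty$, depending only on $(T,p,d,a,b,M)$, such that for every $n$,*

$$c\,r_n^2\le\inf_{\hat\beta}\sup_{\mathcal P}E\|\hat\beta-\beta\|^2\le C\,r_n^2 .$$

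(b) *Undetectable Signals: for each $\delta\in(0,1)$ there is $\tau>0$, depending only on $\delta$, $q$ and $(T,p,d,a,b,M)$, with the following property. For every $\Delta\in\mathcal K_n$, some structure in $\mathcal P$ with $\beta=\tau\Delta$ gives the $n$ observed strata a law within total variation distance $\delta$ of their law under $P_0$. All its conditional log error densities lie between $(1-\delta)q$ and $(1+\delta)q$. If $Q(\Delta)=0$, the two laws are equal.*

**Remark.** Theorem 2 also gives the signal strength needed for selection. Suppose the nonzero coefficients have absolute value at least $d_n$, where $d_n/r_n\to\infty$. By Markov's inequality, thresholding a rate-optimal estimator at $d_n/2$ recovers the active set with probability tending to one, uniformly over such structures. By part (b), some signal of size $\tau r_n$ cannot be reliably distinguished from the empty model.

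When $\mathcal N=\{0\}$, a simple procedure is available. Write $Y^{[v]}=\prod_{v_t=1}Y_t^a\prod_{v_t=-1}Y_t^b$, and let

$$L_n(\beta)=\frac1n\sum_{i=1}^n\sum_{v\in\mathcal V(W_i)}Y_i^{[v]}\exp(-\kappa v^\top X_i\beta/2).$$

For $(a,b)=(1,-1)$, the terms for $v$ and $-v$ add up to the product relative error of the ratio $\prod_tY_{it}^{v_t}$, plus 2. Let $\tilde\beta_n$ minimize $L_n$. For a fixed $\gamma>0$, let $\hat\beta_n^*$ minimize

$$Z_n(\beta)=L_n(\beta)+\lambda_n\sum_{j=1}^p|\beta_j|/|\tilde\beta_{nj}|^\gamma . \tag{5}$$

Let $\beta_0$ be the true coefficient and $\mathcal A$ its support. Put $D=E\nabla^2L_1(\beta_0)$ and $V=\operatorname{cov}\{\nabla L_1(\beta_0)\}$. A subscript $\mathcal A$ denotes restriction to the coordinates in $\mathcal A$.

**Theorem 3** (*Oracle Property*). *Assume (C1) and (C3), with a design law that does not depend on $n$.*

(a) *Sufficiency: if $\mathcal N=\{0\}$, then $r_n\asymp n^{-1/2}$. If also $\sqrt n\lambda_n\to0$ and $n^{(\gamma+1)/2}\lambda_n\to\infty$, then under each fixed structure the support of $\hat\beta_n^*$ equals $\mathcal A$ with probability tending to one, and*

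$$\sqrt n(\hat\beta^*_{n\mathcal A}-\beta_{0\mathcal A})\to N(0,D_{\mathcal A}^{-1}V_{\mathcal A}D_{\mathcal A}^{-1})\quad\text{in distribution}.$$

(b) *Necessity: if $\mathcal N\ne\{0\}$, then $\sqrt n\,r_n\to\infty$. If, in addition, $W$ takes finitely many values, then some structure in $\mathcal P$ with $\beta\ne0$ has the same observable law as $P_0$. In that case no procedure is selection consistent at every structure in $\mathcal P$.*

We next evaluate $r_n$ for a varying intercept and slope, so that $W_t=(1,w_t)^\top$. Condition (C5) requires $(w_1,\dots,w_T)$ to have a density bounded above and below on $[0,1]^T$, and $X$ to be nondegenerate given $W$. Almost surely, there is then no nonzero ratio contrast.

**Theorem 4** (*One Varying Slope*). *Assume (C1), (C3) and (C5), and put $K=\binom{T}{\lfloor T/2\rfloor}$. As $n\to\infty$,*

$$r_n\asymp\begin{cases}n^{-(K-1)/(2K+T-3)},&T\ne3,\\ (n\log n)^{-1/3},&T=3.\end{cases}$$

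*Moreover, $\mathcal K_n$ contains a ball about zero with radius of this order, so the lower bound applies to every coefficient.*

For $T=2,4,5,6$, the rates are $n^{-1/3}$, $n^{-5/13}$, $n^{-9/22}$ and $n^{-19/43}$. The information comes from strata in which $w_t$ hardly varies, like the near stayers of Graham and Powell (2012). A spread of size $s$ occurs with probability of order $s^{T-1}$. It clusters $K$ subset sums, and interpolation on this cluster removes $F$ up to an error of order $s^{K-1}$. The main work is to show that no other pattern of near coincidences does better when $T\neq3$.

The arguments also give a converse to the sufficient condition of Dano et al. (2025), together with the minimax rate in their static model.

**Corollary 1.** *Suppose instead that the $Y_t$ are binary and independent given $(X,W,U)$, with log odds $X_t^\top\beta+W_t^\top g(U)$. Then Theorem 1 and Theorem 2(a) hold with the same $\mathcal N$ and $r_n$, the conditions on the errors being dropped.*

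## 3. Computation

### 3.1. Finding the contrasts

Sorting the $2^T$ vectors $W_S$ reveals all ties, and each tie $W_S=W_{S'}$ gives the ratio contrast $1_S-1_{S'}$. In (5), one may replace $\mathcal V(W)$ by any measurably chosen subset that is closed under negation and has the same span. The proof of Theorem 3(a) is unchanged. The resulting loss is smooth and convex, so Lasso algorithms such as the ADMM scheme of Hao et al. (2016) can be applied to its quadratic expansions.

For general designs, deciding whether $\mathcal N=\{0\}$ is NP-hard when $T$ is part of the input. Take $p=d=1$, $X_t=3^t$ and positive integers $W_t$. Then $\mathcal N=\{0\}$ exactly when two distinct subsets have equal sums $W_S$, and this problem is NP-complete (Woeginger and Yu, 1992).

### 3.2. Choice of tuning parameter

The choice $\gamma=1$, $\lambda_n=n^{-1}\log n$ satisfies the requirements of Theorem 3. The estimator used for Theorem 2(a) needs the design law and $M$. It establishes the attainable rate and is not proposed as a practical algorithm.

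## 4. Application to common designs

*One-way and two-way effects.* Suppose each stratum is a possibly incomplete table with its own row and column effects. Regard the observations as the edges of a bipartite multigraph. The null space of $W^\top$ is spanned by cycles with alternating signs, and these are ratio contrasts. Hence $\mathcal N=\{0\}$ is the usual rank condition of the linear model. The same holds for one-way effects.

*Three crossed factors.* Take three binary factors with main effects, observed in the cells $000$, $100$, $010$, $001$ and $111$. The null space of $W^\top$ is spanned by $(-2,1,1,1,-1)^\top$. The linear model can use this contrast, but $\mathcal V(W)=\{0\}$. Under (2), no nonzero linear function of $\beta$ is identifiable.

*Growth curves.* Let $W_t=(1,t,\dots,t^k)^\top$. A ratio contrast is the coefficient vector of a $\{-1,0,1\}$ polynomial with a zero of order at least $k+1$ at 1. Dano et al. (2025) compute the least $T$ for which a nonzero one exists; it is 4 for $k=1$ and 31 for $k=6$. Theorem 1 shows that these numbers of observations are necessary, whereas the linear model needs only $k+2$. Such a polynomial has a zero of order at most $C\sqrt T$ at 1 (Borwein et al., 1999), so $T$ must grow at least quadratically in $k$.

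*Doubling schedules.* Suppose each subject has its own intercept and growth rate and is measured at times $1,2,4,\dots,2^{T-1}$. All subset sums are distinct. By Theorem 3(b), selection consistency throughout $\mathcal P$ is impossible for every fixed $T$. Four equally spaced visits, on the other hand, provide the contrast $(1,-1,-1,1)^\top$.

## 5. Concluding remarks

For model (1) with conditionally independent errors and fixed $T$, the question of Hao et al. (2016) has an exact answer. The LPRE constraint identifies the coefficients precisely when ratios of products of distinct responses do. Under uniform bounds, the spacing of the subset sums of the nuisance design determines the best possible accuracy.

Formula (4) covers any number of varying slopes, but we have evaluated it in closed form for only one continuous slope. The exponent for several slopes remains open. Growing $T$ or $p$, and dependent errors, are also outside the present results.

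## Appendix

The conditions are as follows.

(C1) Given $(X,W,U)$, the errors are positive and independent, and both sides of (2) equal a finite number $m_t=m_t(X,W,U)$.

(C2) $E(H_S\mid X,W)<\infty$ almost surely for every $S$.

(C3) For a constant $M\ge3$, all entries of $X$, $W$, $\beta$ and $g(U)$ lie in $[-M,M]$. Moreover, $m_t\ge1/M$ and $E(\varepsilon_t^{2a}+\varepsilon_t^{2b}\mid X,W,U)\le M$.

(C4) The density $q$ is positive on $\mathbb R$ and $\log q$ is Lipschitz. An error whose logarithm has density $q$ satisfies (2), and it satisfies the two moment bounds of (C3) strictly.

(C5) $W_t=(1,w_t)^\top$, where $w=(w_1,\dots,w_T)^\top$ takes values in $[0,1]^T$ and has a density between $1/M$ and $M$ there. There are disjoint sets $S_+,S_-$ of size $\lfloor T/2\rfloor$ such that $E[\{(X_{S_+}-X_{S_-})^\top\Delta\}^2\mid w]\ge\|\Delta\|^2/M$ for all $\Delta$.

A logistic density with small scale satisfies (C4) after the shift that enforces (2). Below, $c$ and $C$ are positive constants that may change from line to line.

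Put $\eta_t=X_t^\top\beta+W_t^\top g(U)$. By (C1),

$$E(H_S\mid X,W,U)=m\exp[\kappa\{X_S^\top\beta+W_S^\top g(U)\}],\qquad m=\prod_tm_te^{b\eta_t}. \tag{6}$$

This gives (3).

Call a signed measure $\Lambda$ on $\mathbb R$, or its density, *centred at $s$* if

$$\int e^{az}\Lambda(dz)=e^{\kappa s}\int e^{bz}\Lambda(dz).$$

Constraint (2) says that the conditional law of $\log Y_t$ is centred at $\eta_t$. We use the following normalization principle. Suppose that, for each design value, a finite nonzero measure on $\mathbb R^T$ is a nonnegative mixture of products of positive measures, with the $t$th factor centred at $X_t^\top\beta+W_t^\top\alpha$. Normalize each factor, move the constants into the mixing weights, and normalize the total mass. The result is the conditional law of $\log Y$ under a structure satisfying (C1), in which $U$ is the mixing variable and $g(U)=\alpha$.

Let $\pi$ be the uniform law on $[-1,1]^d$. For a compactly supported measure $\pi'$, write $\hat\pi'(u)=\int e^{\kappa u^\top\alpha}\pi'(d\alpha)$.

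**Lemma 1.** *Suppose all $W_S$ lie in $[-B,B]^d$. For a smooth function $F$, let $\|F\|_*$ be the maximum on this cube of $|\partial^jF|$ over multi-indices $j\in\{0,\dots,2^T-1\}^d$. There is $C=C(T,d,\kappa,B)$ such that:*

(a) *some $f\in\mathcal F$ with $\|f\|\le C\|F\|_*$ satisfies $f(W_S)=F(W_S)$ for all $S$;*

(b) *some function $h$ with $\sup|h|\le C\|F\|_*$ satisfies $\int h(\alpha)e^{\kappa W_S^\top\alpha}\pi(d\alpha)=F(W_S)$ for all $S$.*

*Both $f$ and $h$ are linear in $F$ and continuous in $W$.*

**Proof of Lemma 1.** In coordinate $l$, take the $2^T$ numbers $(W_S)_l$, with multiplicity, as Hermite interpolation nodes. Let $f$ be the tensor product interpolant. It agrees with $F$ on the resulting grid, which contains every $W_S$. Its coefficients in the Newton basis are mixed divided differences. By the Hermite–Genocchi formula, these are bounded by $\|F\|_*$ and continuous in the nodes. The Newton basis polynomials have bounded coefficients, so (a) follows.

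For (b), fix a smooth nonzero function $\phi\ge0$ with compact support in $(-1,1)^d$. Put $\Phi(u)=\int\phi(\alpha)e^{\kappa u^\top\alpha}\pi(d\alpha)>0$. Apply (a) to $F/\Phi$ to obtain $f$, and set $h=f(-\kappa^{-1}\partial)\phi$. Integration by parts gives $\int he^{\kappa u^\top\alpha}d\pi=f(u)\Phi(u)$. ∎

**Proof of Theorem 1.** Every ratio contrast has the form $v=1_S-1_{S'}$ with $W_S=W_{S'}$. On the event $W_S=W_{S'}$, (6) and (C2) give

$$E(H_S\mid X,W)/E(H_{S'}\mid X,W)=\exp(\kappa v^\top X\beta).$$

Equal observable laws therefore force $\beta-\beta'\in\mathcal N$.

For the converse, we perturb the law of the effects, in the spirit of Chamberlain (2010), and then take convolution powers. Let $\Delta=\beta-\beta'\in\mathcal N$. Almost surely, $W_S=W_{S'}$ implies $X_S^\top\Delta=X_{S'}^\top\Delta$. Lagrange interpolation on a grid then gives $f\in\mathcal F$ with $f(W_S)=X_S^\top\Delta$ for all $S$. Choose the interpolant whose coefficient vector has least Euclidean norm, which is measurable in the design.

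Fix the design, and apply Lemma 1(b) to $F=\hat\pi\,(e^{\kappa f/N}-1)$. As $N\to\infty$, $\|F\|_*\to0$. Take the least positive integer $N$ for which $\sup|h|\le1$. Let $\pi_1$ and $\pi_2$ be the $N$-fold convolution powers of $\pi$ and $(1+h)\pi$. These are positive measures on $[-N,N]^d$, and

$$e^{\kappa X_S^\top\beta}\hat\pi_1(W_S)=e^{\kappa X_S^\top\beta'}\hat\pi_2(W_S)\qquad\text{for all }S. \tag{7}$$

Let $R$ be the least integer exceeding all $|X_t^\top\beta+W_t^\top\alpha|$ and $|X_t^\top\beta'+W_t^\top\alpha|$ for $\alpha\in[-N,N]^d$. For $|s|<R$, let $\Lambda_s$ put mass $e^{aR}-e^{\kappa s+bR}$ at $-R$ and mass $e^{\kappa s-bR}-e^{-aR}$ at $R$. Both masses are positive, and

$$\int e^{bz}d\Lambda_s=e^{\kappa R}-e^{-\kappa R},\qquad \int e^{az}d\Lambda_s=e^{\kappa s}(e^{\kappa R}-e^{-\kappa R}).$$

Thus $\Lambda_s$ is centred at $s$. It is also affine in $e^{\kappa s}$. Expanding the products and using (7) gives

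$$\int\bigotimes_t\Lambda_{X_t^\top\beta+W_t^\top\alpha}\,\pi_1(d\alpha)=\int\bigotimes_t\Lambda_{X_t^\top\beta'+W_t^\top\alpha}\,\pi_2(d\alpha).$$

Normalization yields the two structures. They satisfy (C2), since $\log Y$ is bounded given the design. ∎

**Proof of Theorem 2.** The function $Q$ is finite, convex and even, with $Q(0)=0$. Hence $\mathcal K_n$ is the unit ball of a norm $|\cdot|_n$, and $\|\Delta\|\le r_n|\Delta|_n$. The minimizing polynomial in $Q$ can be chosen measurably, again by taking the least Euclidean coefficient norm.

We first prove the upper bound. It uses the testing construction of Le Cam (1973) and Birgé (2006), applied to convex hulls as in Donoho and Liu (1991).

*Step 1: separation of convex hulls.* Let $\{\beta^{(j)}\}$ be a maximal 1-separated subset of $[-M,M]^p$ for $|\cdot|_n$. Associate with each structure the vector $\mu=\{E(H_S\mid X,W)\}_S$, in the Hilbert space with norm $\|\mu\|_2^2=E\sum_S\mu_S^2$. Let $\mathcal C_j$ be the convex hull of these vectors over the structures in $\mathcal P$ with $|\beta-\beta^{(j)}|_n\le1$. We claim that

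$$|\beta^{(j)}-\beta^{(k)}|_n\le C_0(1+\sqrt n\,\|\mu-\mu'\|_2)\qquad(\mu\in\mathcal C_j,\ \mu'\in\mathcal C_k). \tag{8}$$

Choose $\Delta_1,\dots,\Delta_p\in\mathcal K_n$ with maximal absolute determinant. By Cramer's rule, every element of $\mathcal K_n$ equals $\sum_l\theta_l\Delta_l$ with $|\theta_l|\le1$. By (4), we can write

$$X_S^\top\Delta_l=f_l(W_S)+\xi_{lS},\qquad\|f_l\|\le1,\qquad E\sum_S\xi_{lS}^2\le1/n .$$

Fix $\mu\in\mathcal C_j$ and a design value. By (6) and (C3),

$$\log\mu_S=\kappa X_S^\top\beta^{(j)}+G(W_S,X_S^\top\Delta_1,\dots,X_S^\top\Delta_p),$$

where $G(u,y)=\log\int e^{\kappa(u^\top\alpha+y^\top\theta)}\Gamma(d\alpha,d\theta)$. Here $\Gamma$ is a positive measure on $[-M,M]^d\times[-1,1]^p$ that does not depend on $S$ and has mass in $[c,C]$.

The derivatives of $G$ of positive order are cumulants of bounded variables. Each is therefore bounded on the whole space, uniformly in $\Gamma$. It follows that $G$ is Lipschitz and that $F(u)=G\{u,f_1(u),\dots,f_p(u)\}$ satisfies $\|F\|_*\le C$. Lemma 1(a) gives $f\in\mathcal F$ with $\|f\|\le C$ and

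$$|\log\mu_S-\kappa X_S^\top\beta^{(j)}-f(W_S)|\le C\sum_l|\xi_{lS}|.$$

Apply the same argument to $\mu'$ and subtract. Since $\mu_S,\mu'_S\ge c$, there is $\bar f\in\mathcal F$ with $\|\bar f\|\le C$ and

$$|X_S^\top(\beta^{(j)}-\beta^{(k)})-\bar f(W_S)|\le C|\mu_S-\mu_S'|+C\sum_l|\xi_{lS}|.$$

Also $\|\beta^{(j)}-\beta^{(k)}\|\le C$. Hence, for $C_0$ large, $\beta^{(j)}-\beta^{(k)}$ divided by the right side of (8) lies in $\mathcal K_n$. This proves the claim.

*Step 2: the estimator.* Suppose $s=|\beta^{(j)}-\beta^{(k)}|_n\ge2C_0$. By (8), the distance $\rho$ between $\mathcal C_j$ and $\mathcal C_k$ satisfies $s/(2C_0\sqrt n)\le\rho\le C$. Since these sets are convex, some unit vector $\varphi$ satisfies $\langle\varphi,\mu-\mu'\rangle\ge\rho$ for all $\mu\in\mathcal C_j$ and $\mu'\in\mathcal C_k$.

The statistic $\sum_S\varphi_S(X,W)H_S$ has mean $\langle\varphi,\mu\rangle$. Its variance is at most $C$, because $E(H_S^2\mid X,W)\le C$. Average it over blocks of $\lceil16C/\rho^2\rceil$ strata, and compare each average with the midpoint of the gap between the two sets of means. By Chebyshev's inequality, each comparison errs with probability at most $1/4$. By Hoeffding's inequality, the majority vote tests $\mathcal C_j$ against $\mathcal C_k$ with both error probabilities at most $2e^{-cn\rho^2}\le2e^{-c's^2}$.

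Run one such test for each pair at distance at least $2C_0$. Let $R_j$ be the largest distance $|\beta^{(j)}-\beta^{(k)}|_n$ among those $k$ that defeat $j$, with $R_j=0$ if there is none. Set $\hat\beta=\beta^{(\hat j)}$, where $\hat j$ minimizes $R_j$.

Choose $j$ with $|\beta-\beta^{(j)}|_n\le1$. If $j$ and $\hat j$ were tested, one defeated the other. Hence $|\hat\beta-\beta^{(j)}|_n\le\max(2C_0,R_j)$. By volume comparison, at most $(2l+3)^p$ net points lie within distance $l+1$ of $\beta^{(j)}$. Therefore

$$ER_j^2\le\sum_{l\ge0}2(l+1)^2(2l+3)^pe^{-c'l^2}\le C.$$

Thus $E|\hat\beta-\beta|_n^2\le C$, which gives the upper bound in (a).

*Step 3: a signed approximation.* We turn to (b), and may assume that $\delta$ is small. Write $q_s=q(\cdot-s)$ and $m_0=\int e^{bz}q(z)dz$. Choose a bounded, compactly supported function $\chi$ with $\int e^{az}\chi=1$ and $\int e^{bz}\chi=0$. Define

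$$q_{s,s'}=q_s+m_0e^{bs}(e^{\kappa s'}-e^{\kappa s})\chi .$$

This function is centred at $s'$ and affine in $e^{\kappa s'}$, and $q_{s,s}=q_s$. By (C4), for $s,s'$ in a bounded set,

$$|q_{s,s'}/q_{s'}-1|\le C|s-s'|. \tag{9}$$

Let $\beta=\tau\Delta$, with $\Delta\in\mathcal K_n$ and $\tau\le1$. By (4),

$$X_S^\top\beta=f(W_S)+\xi_S,\qquad \|f\|\le\tau,\qquad E\sum_S\xi_S^2\le\tau^2/n,\qquad |\xi_S|\le C\tau. \tag{10}$$

Fix the design. Under $P_0$, the conditional density of $\log Y$ is $p_0(z)=\int\prod_tq_{W_t^\top\alpha'}(z_t)\,\pi(d\alpha')$. For $\alpha,\alpha'\in[-1,1]^d$, put

$$k_t^{\alpha',\alpha}=q_{W_t^\top\alpha',\;X_t^\top\beta+W_t^\top\alpha}.$$

Expanding the affine factors gives functions $\Psi_S^{\alpha'}$, not depending on $\alpha$ or $\beta$, such that

$$\prod_tk_t^{\alpha',\alpha}(z_t)=\sum_S\Psi_S^{\alpha'}(z)e^{\kappa(X_S^\top\beta+W_S^\top\alpha)},\qquad \prod_tq_{W_t^\top\alpha'}(z_t)=\sum_S\Psi_S^{\alpha'}(z)e^{\kappa W_S^\top\alpha'}.$$

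Bounded shifts of $q$ are comparable to $q$, and $|\chi|\le Cq$. Hence $|\Psi_S^{\alpha'}|\le Cp_0$.

Apply Lemma 1(b) to $F(u)=e^{\kappa u^\top\alpha'}\{e^{-\kappa f(u)}-1\}$. It gives a jointly measurable function $h_{\alpha'}(\alpha)$ bounded in absolute value by $C\tau$. Define

$$\tilde p=\iint\Big\{\prod_tk_t^{\alpha,\alpha}+h_{\alpha'}(\alpha)\prod_tk_t^{\alpha',\alpha}\Big\}\pi(d\alpha)\pi(d\alpha'). \tag{11}$$

Rename $\alpha$ as $\alpha'$ in the first term, and integrate out $\alpha$ in the second. By (10),

$$\tilde p=\int\sum_S\Psi_S^{\alpha'}e^{\kappa W_S^\top\alpha'}e^{\kappa\xi_S}\,\pi(d\alpha'),\qquad\text{so that}\qquad|\tilde p/p_0-1|\le C\max_S|\xi_S|. \tag{12}$$

*Step 4: restoring positivity.* Fix a small $\zeta>0$. The expression in braces in (11) equals

$$\sum_{\sigma\in\{-1,1\}^T}2^{-T}\Big\{1+\zeta^{-T}h_{\alpha'}(\alpha)\prod_t\sigma_t\Big\}\prod_t\big(k_t^{\alpha,\alpha}+\zeta\sigma_tk_t^{\alpha',\alpha}\big).$$

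The weights are nonnegative once $C\tau\le\zeta^T$. The $t$th factor is centred at $X_t^\top\beta+W_t^\top\alpha$. By (9), it is within a factor $1\pm C(\zeta+\tau)$ of $q_{X_t^\top\beta+W_t^\top\alpha}$.

Choose $\zeta$, and then $\tau$, small enough. By the normalization principle, $p_1=\tilde p/\int\tilde p$ arises from a structure with $U=(\alpha,\alpha',\sigma)$ and $g(U)=\alpha$. Its log error densities lie between $(1-\delta)q$ and $(1+\delta)q$. The strict inequalities in (C4) place it in $\mathcal P$.

By (10) and (12), the chi-squared divergence of one observed stratum from its law under $P_0$ is at most $CE\sum_S\xi_S^2\le C\tau^2/n$. For $n$ strata it is at most $e^{C\tau^2}-1$, so the total variation distance is below $\delta$ for small $\tau$. If $Q(\Delta)=0$, then all $\xi_S$ vanish and $p_1=p_0$. This proves (b).

Finally, take $\delta=1/2$ and $\|\Delta\|=r_n$, with $q$ chosen as a function of $(a,b,M)$. Every estimator then has error at least $\tau r_n/2$ with probability at least $1/4$ under one of the two structures. This gives the lower bound in (a). ∎

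**Proof of Theorem 3.** (a) Taking $f=0$ shows that $Q(\Delta)\le C\|\Delta\|^2$. For $v=1_S-1_{S'}\in\mathcal V(W)$, the number $v^\top X\Delta$ is the difference of two residuals in the definition of $Q$. Hence

$$Q(\Delta)\ge cE\sum_{v\in\mathcal V(W)}(v^\top X\Delta)^2.$$

This quadratic form is positive definite when $\mathcal N=\{0\}$. Thus $r_n\asymp n^{-1/2}$.

The oracle argument follows Zou (2006) and Hao et al. (2016). For $v\in\mathcal V(W)$, (C1) gives

$$E(Y^{[v]}\mid X,W,U)=A_v\,e^{\kappa v^\top X\beta_0/2},\qquad A_v=\prod_{v_t\ne0}m_te^{(a+b)\eta_t/2}.$$

Since $A_v=A_{-v}>0$, we have $E\nabla L_n(\beta_0)=0$, and $D$ is positive definite. By (C3), $\sqrt n\nabla L_n(\beta_0)\to N(0,V)$ in distribution. Also $\nabla^2L_n(\beta)$ lies between $e^{\mp C\|\beta-\beta_0\|}\nabla^2L_n(\beta_0)$. Consequently, $L_n$ is strictly convex with probability tending to one, and uniformly for bounded $u$,

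$$n\{L_n(\beta_0+u/\sqrt n)-L_n(\beta_0)\}=\sqrt n\nabla L_n(\beta_0)^\top u+u^\top Du/2+o_p(1).$$

By convexity, $\sqrt n(\tilde\beta_n-\beta_0)=O_p(1)$.

Let $\check\beta$ minimize $Z_n$ over vectors supported on $\mathcal A$. For bounded $u$ supported on $\mathcal A$, the penalty adds $O_p(\sqrt n\lambda_n)=o_p(1)$ to the last display. Convexity then gives

$$\sqrt n(\check\beta-\beta_0)_{\mathcal A}=-D_{\mathcal A}^{-1}\sqrt n\nabla_{\mathcal A}L_n(\beta_0)+o_p(1).$$

For $j\notin\mathcal A$, we have $\sqrt n\nabla_jL_n(\check\beta)=O_p(1)$, whereas $\sqrt n\lambda_n|\tilde\beta_{nj}|^{-\gamma}\to\infty$ in probability. Therefore $\check\beta$ satisfies the Karush–Kuhn–Tucker conditions for (5), and equals $\hat\beta_n^*$, with probability tending to one.

(b) Take a unit vector $\Delta\in\mathcal N$, and let $f$ be the interpolant from the proof of Theorem 1. In $Q(s\Delta)$, use $sf$ when $s\|f\|\le1$, and use zero otherwise. Then

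$$Q(s\Delta)\le Cs^2P(\|f\|>1/s)=o(s^2)\qquad(s\downarrow0).$$

Hence $\sqrt n\,r_n\to\infty$. If $W$ takes finitely many values, then $\|f\|$ is bounded, so $Q(s\Delta)=0$ for some $s\in(0,1]$. Theorem 2(b) completes the proof. ∎

For Theorem 4, write $w_S=\sum_{t\in S}w_t$ and $\nu=(T-1)/(K-1)$. Define

$$\rho_S=\prod_{S'\ne S,\ |S'|=|S|}|w_S-w_{S'}|,\qquad \omega(h)=\begin{cases}h^\nu,&T\ne3,\\ h\log(1/h),&T=3,\end{cases}$$

where an empty product equals one. The next proof uses the standard power counting for products of linear forms; compare Mustaţă (2006). Its specific ingredient is the counting inequality (13).

**Lemma 2.** *Under (C5), $P(\rho_S\le h)\le C\omega(h)$ for all $S$ and $0<h\le1/2$.*

**Proof of Lemma 2.** We may assume $1\le k=|S|\le T-1$. For $T=2$, $\rho_S$ is the absolute value of one linear form. For $T=3$, it is the absolute product of two linearly independent forms. Direct integration gives the claim in both cases.

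Let $T\ge4$. Consider the forms $(w_S-w_{S'})/T$ with $S'\ne S$ and $|S'|=k$. There are at most $K-1$ of them, and they span a space of dimension $r=T-1$. We claim that if a $j$-dimensional subspace of this space contains $N$ of the forms, then

$$N<j(K-1)/(T-1)\qquad(1\le j\le T-2). \tag{13}$$

The corresponding vectors $1_{S'}$, together with $1_S$, lie in an affine space of dimension $j$. Some $j$ coordinates determine the points of that space, so

$$N\le2^j-1. \tag{14}$$

Since $j\le T-2$, these forms also vanish at a nonconstant vector $y$, say with $y_s\ne y_t$. Exchanging $s$ and $t$ pairs up the $k$-sets containing exactly one of them. At most one set in each pair has $y_{S'}=y_S$. Hence

$$N+1\le\binom Tk-\binom{T-2}{k-1}=\binom{T-2}{k-2}+\binom{T-2}{k-1}+\binom{T-2}{k}\le\frac{3K}4. \tag{15}$$

For the last inequality, the sum is largest at $k=\lfloor T/2\rfloor$, where it equals $K[1-k(T-k)/\{T(T-1)\}]$.

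Put $J=3(T-1)/4$. If $j\ge J$, then (15) implies (13). If $j<J$, we use (14) and the fact that $(2^j-1)/j$ is increasing. For $T=4,5$ we have $j\le2$, so $N/j\le3/2<(K-1)/(T-1)$. For $T\ge6$ we have $K\ge(4/3)2^J$. Indeed, this holds for $T=6,7$, and increasing $T$ by 2 multiplies $K$ by at least $3>2^{3/2}$. Thus $N/j<(2^J-1)/J<(K-1)/(T-1)$, which proves (13).

Only finitely many pairs $(j,N)$ occur. We can therefore choose $\theta>0$ with $\theta\nu<1$ such that $N\le\theta j$ for all these pairs.

Given $w$, choose forms $l_1,\dots,l_r$ successively, with $l_j$ minimizing $|l(w)|$ among the forms outside the span of its predecessors. Put $y_j=|l_j(w)|$, so that $0<y_1\le\dots\le y_r\le1$ almost surely. Let $N_j$ count the forms in the span of $l_1,\dots,l_j$, with $N_0=0$. Then

$$\rho_S\ge\prod_{j\le r}y_j^{N_j-N_{j-1}}=y_r^{N_r}\prod_{j<r}\Big(\frac{y_j}{y_{j+1}}\Big)^{N_j}\ge y_r^{K-1}\prod_{j<r}\Big(\frac{y_j}{y_r}\Big)^\theta .$$

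There are finitely many ordered bases, and for each the vector $(|l_j(w)|)_{j\le r}$ has a bounded density. Substitute $y_j=z_jy_r$ for $j<r$, with Jacobian $y_r^{r-1}$, and integrate over $y_r$. This gives

$$P(\rho_S\le h)\le Ch^\nu\int_{[0,1]^{r-1}}\prod_{j<r}z_j^{-\theta\nu}\,dz\le Ch^\nu .\qquad∎$$

**Proof of Theorem 4.** We show that, for all sufficiently small $\Delta\neq0$,

$$Q(\Delta)\asymp\|\Delta\|^2\omega(\|\Delta\|). \tag{16}$$

Since $Q$ is nondecreasing along rays, the theorem then follows by solving $nr^2\omega(r)\asymp1$.

Here $W_S=(|S|,w_S)^\top$. Let $\ell_0,\dots,\ell_T$ be the Lagrange polynomials for the nodes $0,\dots,T$. Almost surely, the polynomial

$$f(u_1,u_2)=\sum_SX_S^\top\Delta\;\ell_{|S|}(u_1)\prod_{S'\ne S,\ |S'|=|S|}\frac{u_2-w_{S'}}{w_S-w_{S'}}$$

belongs to $\mathcal F$ and satisfies $f(W_S)=X_S^\top\Delta$ and $\|f\|\le C\|\Delta\|/\min_S\rho_S$. Use it when $\|f\|\le1$, and use zero otherwise. Lemma 2 gives the upper bound in (16).

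For the lower bound, consider only sets of size $k=\lfloor T/2\rfloor$. For $S\ne S_+$, let $c_S$ be the Lagrange weights for interpolation at $w_{S_+}$ from the other $K-1$ nodes $w_S$. They sum to one. For an array $y=(y_S)$, define

$$\mathcal Dy=y_{S_+}-\sum_{S\ne S_+}c_Sy_S=y_{S_+}-y_{S_-}-\sum_{S\ne S_\pm}c_S(y_S-y_{S_-}).$$

By the interpolation remainder formula, $|\mathcal D\{f(W_S)\}|\le C\rho_{S_+}$ whenever $\|f\|\le1$. For $\zeta\in(0,1)$ and $h=\zeta\|\Delta\|$, let

$$\mathcal E=\Big\{\sum_{S\ne S_\pm}|c_S|<\zeta,\quad\rho_{S_+}\le h\Big\}.$$

On $\mathcal E$, every $f\in\mathcal F$ with $\|f\|\le1$ satisfies

$$\{(X_{S_+}-X_{S_-})^\top\Delta\}^2\le C\sum_S\{X_S^\top\Delta-f(W_S)\}^2+C\zeta^2\|\Delta\|^2,$$

with $C$ independent of $\zeta$. The event $\mathcal E$ depends only on $w$. Fixing $\zeta$ small and using (C5), we obtain $Q(\Delta)\ge c\|\Delta\|^2P(\mathcal E)$. It remains to show that $P(\mathcal E)\ge c\omega(h)$ for small $h$.

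Since $S_+$ and $S_-$ are disjoint, they form the only pair of distinct $k$-sets whose indicators differ by a multiple of $1_{S_+}-1_{S_-}$. Hence some $w\in\mathbb R^T$ has $w_{S_+}=w_{S_-}$ and no other tie among the $k$-sets. At this point, $c_S=0$ for $S\ne S_\pm$. The set on which the weights are defined and $\sum_{S\ne S_\pm}|c_S|<\zeta$ is therefore nonempty and open. It is invariant under rescaling $w$ and under adding a constant to all coordinates.

For small $s$, the intersection of this set with $\{w\in[0,1]^T:\max_t|w_t-w_1|\le s\}$ thus has volume at least $cs^{T-1}$. On the intersection, $\rho_{S_+}\le(Ts)^{K-1}$. Taking $s=h^{1/(K-1)}/T$ gives $P(\mathcal E)\ge ch^\nu$, as required for $T\ne3$.

For $T=3$, label $S_+=\{1\}$ and $S_-=\{2\}$, so that $c_{\{3\}}=(w_1-w_2)/(w_3-w_2)$. Then $\mathcal E$ contains the region

$$0<w_2<\tfrac12,\qquad\sqrt{h/\zeta}<w_3-w_2<\tfrac12,\qquad0<w_1-w_2<h/(w_3-w_2).$$

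Its volume is at least $ch\log(1/h)$ for small $h$. This proves (16). ∎

**Proof of Corollary 1.** Put $\kappa=1$, and let $H_S$ indicate that $\{t:Y_t=1\}=S$. Then the first identity in (6) holds with $m=\prod_t(1+e^{\eta_t})^{-1}$. The first paragraph of the proof of Theorem 1, and Steps 1 and 2 of the proof of Theorem 2, therefore apply unchanged.

If $g(U)$ has conditional law proportional to $\prod_t(1+e^{\eta_t})\,\pi'(d\alpha)$, then $P(H_S=1\mid X,W)$ is proportional to $e^{X_S^\top\beta}\hat\pi'(W_S)$. Thus (7) gives the remaining half of Theorem 1.

For the minimax lower bound, take $f$ from (10), and take $h$ from Lemma 1(b) with $F=\hat\pi(e^{-f}-1)$. For small $\tau$ we have $|h|\le1$. Compare $(\beta,\pi')=(0,\pi)$ with $(\tau\Delta,(1+h)\pi)$. The ratio of the outcome probabilities is proportional to $e^{\xi_S}$, so the chi-squared divergence per stratum is at most $C\tau^2/n$. The conclusion follows as in Step 4. ∎
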